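\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On the number of sensors needed to identify a governing PDE with the BIC penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information criteria are widely used to select partial differential equations (PDEs) from noisy data, but consistency results for PDE discovery require the sampling grid to shrink in both space and time. We construct a criterion with the ordinary BIC penalty that identifies a nonlinear parabolic PDE from one trajectory sampled at a \emph{fixed} time step. With $N$ measurements in total, it needs only $O(\log N)$ sensors and estimates the coefficients at the rate $N^{-1/2}$. The trajectory may be chaotic and the sensors irregularly placed. The errors may follow any unknown laws, provided that they are independent and centered with bounded variance. We also prove that the order $\log N$ is optimal. For a forced reaction--diffusion system, $o(\log N)$ sensors permit no polynomial rate by any method, even under known Gaussian noise.
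\end{abstract}

\noindent\textbf{Keywords:} Bayesian information criterion $\cdot$ PDE discovery $\cdot$ errors in variables $\cdot$ data assimilation

\section{Definitions}

Let the state $u(x,t)\in\R^{n_u}$ of a physical system on the $n$-dimensional torus obey
\begin{equation}\label{eq:pde}
\partial_t u=f_\xi(u,q)=\phi_0(u,q)+\sum_{j=1}^{M}\xi_j\phi_j(u,q)
\end{equation}
with unknown coefficients $\xi=\xi^*$. The candidate terms $\phi_j$ and the known part $\phi_0$ (possibly zero) are polynomials in the spatial derivatives of $u$ of orders $0,\dots,2r$ and in an input $q(t)\in\R^{n_q}$. Unforced systems have $n_q=0$. PDE discovery \citep{rudy} asks for the support of $\xi^*$. We consider criteria of the form
\begin{equation}\label{eq:IC}
\mathrm{IC}(\xi)=N\cE(\xi)+a_N\,\cC(\xi),
\end{equation}
where $\cE$ is a misfit and $\cC$ is a \emph{complexity}. By a complexity we mean a function of $\supp\xi$, possibly data-dependent, that takes values in a fixed interval $[0,\cC_{\max}]$ and grows by at least $1$ when a term is added.

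The BIC \citep{schwarz} has $a_N=\log N$ and $\cC=\norm{\xi}_0$. The uncertainty-penalized BIC \citep{ubic} adds a quantified uncertainty to $\norm{\xi}_0$. Thanasutives and Fukui \citep{source} ask how a criterion can find the governing equation when its complexity merely increases with the number of terms. We keep the penalty and change the misfit.

Support recovery has been proved for the lasso on smoothed data \citep{he} and for weak-form regression \citep{mb}. Both results let the time step and the mesh tend to zero, since derivatives or integrals must be approximated. Data assimilation recovers coefficients from finitely many modes \citep{pachev,newey}, with a convergence proof for exact, time-continuous observations in \citep{martinez}. For noisy orbits, \citep{mcgoff} proves consistency of maximum likelihood under mixing conditions, without a rate. We keep the time step fixed and make no assumption of mixing or stability.

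\paragraph{Data.}
Fix a time step $\Delta>0$, which need not be small. Write $u_k=u(\cdot,k\Delta)$, and let the input equal a constant $q_k$ on $[k\Delta,(k+1)\Delta)$. At the times $k=0,\dots,T$, each of $J$ fixed sensors reports $(u_k(x),q_k)$ plus an error, where $x$ is its position. We put $N=JT$.

The noise is \emph{admissible} if the errors are independent across sensors and times, and each coordinate has mean zero and variance at most $\sigma^2$. The error laws are unknown and may depend on the sensor, the time and the trajectory.

The sensors are \emph{$h$-balanced} if, when the torus is cut into cubes of side $h$, every cube holds the same even number $2b$ of them. Positions within the cubes are arbitrary. A fine uniform grid qualifies once surplus points are discarded.

\paragraph{Candidates.}
Let $s=2r+n+2$, and let $\norm{\cdot}_m$ denote the Sobolev $H^m$ norm for $m\ge1$. Put
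\[
\X=L^2(0,\Delta;H^{s+r})\cap H^1(0,\Delta;H^{s-r})\subset C([0,\Delta];H^s).
\]
A solution $u\in\X$ is \emph{parabolic} if the linearization $L=\sum_{|\alpha|\le2r}a_\alpha(x,t)\partial^\alpha$ of $f_\xi$ at $u$ satisfies, for some $\nu>0$,
\[
\operatorname{Re}\sum_{|\alpha|=2r}(\mathrm i\omega)^\alpha z^*a_\alpha z\le-\nu|\omega|^{2r}|z|^2\qquad(\omega\in\R^n,\ z\in\mathbb C^{n_u}).
\]
Fix a compact convex set $\Xi\subset\R^M$, a compact set $\cU\subset H^s\times\R^{n_q}$, and $\kappa>0$. We assume that every candidate can be simulated for one step.
\begin{itemize}
\item[(A1)] For all $\xi\in\Xi$ and $(v,q)\in\cU$, Equation \eqref{eq:pde} with $u(0)=v$ and constant input $q$ has a parabolic solution on $[0,\Delta]$. Its value at time $\Delta$ is denoted by $S_\xi(v,q)$.
\end{itemize}
A trajectory $u_{k+1}=S_{\xi^*}(u_k,q_k)$ is \emph{admissible} if $\xi^*\in\Xi$, all $(u_k,q_k)$ lie in $\cU$, and its noise-free snapshots identify the equation:
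\begin{itemize}
\item[(A2)] $\displaystyle \frac1T\sum_{k<T}\norm{S_\xi(u_k,q_k)-u_{k+1}}_{L^2}^2\ge\kappa^2|\xi-\xi^*|^2$ for all $\xi\in\Xi$.
\end{itemize}
For short time steps, (A2) follows from the usual full-rank condition on the library, as shown after Lemma \ref{lem:flow}. The setting includes the viscous Burgers, Kuramoto--Sivashinsky and reaction--diffusion equations. Libraries may contain nonlinear top-order terms such as $u^2u_{xx}$. We write $\xi^*_{\min}$ for the smallest modulus of a nonzero entry of $\xi^*$, with $\xi^*_{\min}=\infty$ if $\xi^*=0$.

\section{Main proof (Connecting the BIC penalty and the governing equation)}

Our goal is to construct a misfit with the following property.

\begin{theorem}\label{thm:upper}
Assume (A1). There are constants $h,c,C>0$, depending only on the library and on $\Xi,\cU,\Delta,\kappa,\sigma,\cC_{\max}$, and a misfit $\cE$, computed from the data and these quantities, such that the following holds. Let the sensors be $h$-balanced, let $C\le J\le T$ and $\lambda\ge1$, and put
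\[
\eta=\lambda N^{-1/2}+e^{-cJ}.
\]
Suppose that the trajectory and the noise are admissible, that $a_N\ge CN\eta^2$, and that $\xi^*_{\min}\ge C\sqrt{a_N/N}$. Then, with probability at least $1-\lambda^{-2}$, every minimizer $\hat\xi$ of \eqref{eq:IC} over $\Xi$ satisfies
\[
\supp\hat\xi=\supp\xi^*\qquad\text{and}\qquad|\hat\xi-\xi^*|\le C\eta.
\]
In particular, let $J\ge(2c)^{-1}\log N$, $a_N=\log N$ and $\xi^*_{\min}\ge C\sqrt{\log(N)/N}$. Then the true equation is selected with probability $1-O(1/\log N)$, and $\hat\xi-\xi^*=O_P(N^{-1/2})$.
\end{theorem}

There are two obstacles. First, the sensors do not resolve the state. Dissipation lets us infer the unresolved part from the past, which is the idea of determining modes and discrete data assimilation \citep{foias,hayden}. Second, inserting averaged measurements into a nonlinear map generally leaves a bias of order $1/J$, which exceeds $N^{-1/2}$ unless $J\gtrsim\sqrt N$. In static problems, such a bias can be reduced by polynomial approximation and unbiased estimation \citep{hoeffding,lns}. High-order corrections for panel data \citep{dhaene} serve a similar purpose.

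The two remedies do not combine directly. Different sensors are not replicates, because they see the unresolved part differently, and that part is a nonlinear function of all earlier states. We therefore build a filter that acts on \emph{functions} of the state. It is affine in each measurement, so centered noise does not bias it.

\paragraph{The flow is holomorphic and smoothing.}
Spaces are complexified from now on. Let $\Xi_\rho$ be the complex $\rho$-neighborhood of $\Xi$. The first lemma uses standard parabolic theory; compare \citep{angenent}.

\begin{lemma}\label{lem:flow}
Parabolic solutions are unique. There are $\rho,M_0>0$ such that $S_\xi(v,q)$ extends to an $H^s$-valued holomorphic function of $\xi\in\Xi_\rho$ and of $(v,q)$ within distance $3\rho$ of $\cU$, with $\norm{S_\xi(v,q)}_{s+1}\le M_0$.
\end{lemma}

\begin{proof}
We use the Moser estimates \citep[Chapter 13]{taylor}
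\begin{align*}
\norm{ag}_m&\le C(\norm a_\infty\norm g_m+\norm a_m\norm g_\infty),\\
\norm{[\partial^\beta,a]g}_{L^2}&\le C(\norm{\nabla a}_\infty\norm g_{H^{|\beta|-1}}+\norm a_{|\beta|}\norm g_\infty).
\end{align*}
Since $H^s\subset C^{2r+1}$, the first shows that $(u,v,q,\xi)\mapsto(\partial_tu-f_\xi(u,q),\,u(0)-v)$, with $u\in\X$, is a continuous polynomial map into $L^2(0,\Delta;H^{s-r})\times H^s$. Also, the $a_\alpha$ are bounded in $C^1$, and $A(t)=\sum_\alpha\norm{a_\alpha(t)}_{s-r}$ is square integrable.

For $m\in\{s-1,s\}$, give $H^m$ the equivalent inner product $(w,w')_m=\sum_{|\beta|\le m-r}\langle\partial^\beta w,(1-\nabla^2)^r\partial^\beta w'\rangle_{L^2}$. Commute $\partial^\beta$ with $L$, and apply G\aa rding's inequality and interpolation. At a parabolic solution this gives
\begin{equation}\label{eq:energy}
\operatorname{Re}(Lw,w)_m\le-c\norm w_{m+r}^2+C(1+A(t)^2)\norm w_m^2 .
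\end{equation}
By Galerkin approximation and Gronwall's inequality, $w\mapsto(\partial_tw-Lw,\,w(0))$ is an isomorphism from $\X$ onto $L^2(0,\Delta;H^{s-r})\times H^s$. The implicit function theorem gives parabolic solutions that depend holomorphically on $(v,q,\xi)$ near each point of $\cU\times\Xi$. The inverses of their linearizations are locally bounded.

The difference of two parabolic solutions solves a linear equation. That equation satisfies \eqref{eq:energy} near any time at which the solutions agree, so they keep agreeing. This proves uniqueness, and hence the local extensions are compatible.

Finally, $w=t\,\partial_{x_i}u$ solves $\partial_tw-Lw=\partial_{x_i}u$ with $w(0)=0$. By \eqref{eq:energy} with $m=s-1$, it equals the solution of this problem in $\X$. Thus $\norm{u(\Delta)}_{s+1}$ is locally bounded. Compactness of $\cU\times\Xi$ gives uniform $\rho$ and $M_0$.
\end{proof}

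Note that $w=\partial u/\partial\xi_j$ solves $\partial_tw=Lw+\phi_j(u,q)$ with $w(0)=0$. By compactness, $w(t)=t\phi_j(v,q)+o(t)$ in $L^2$, uniformly on $\cU\times\Xi$. For a sufficiently short time step, (A2) therefore follows from a positive lower bound on the Gram matrix $T^{-1}\sum_k\langle\phi_i(u_k,q_k),\phi_j(u_k,q_k)\rangle_{L^2}$.

\paragraph{Resolved and unresolved variables.}
Let $\theta\le1/24$ be a positive constant, to be chosen in terms of $\kappa,M_0,\rho$ only. Let $P$ be the Fourier projection onto the space $E$ of trigonometric polynomials of degree at most $K$. By Lemma \ref{lem:flow} and the compactness of $\cU$, we can fix $K$ so that $\norm{(I-P)S_\xi}_s\le\theta\rho$ on the whole domain of $S$, and $\norm{(I-P)v}_s\le\theta\rho$ on $\cU$.

Let $\mathcal B=\{(Pv,q):(v,q)\in\cU\}$, and let $V$ be its $\rho$-neighborhood in $E\times\mathbb C^{n_q}$, where $E$ carries the $H^s$ norm. Let $W$ be the open ball of radius $\rho$ in $(I-P)H^s$. For $\zeta=(v,q)\in V$ and $w\in W$, write
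\[
S_\xi(\zeta,w)=S_\xi(v+w,q),\qquad\Psi_\xi=(I-P)S_\xi .
\]
The true state splits into $\zeta_k=(Pu_k,q_k)\in\mathcal B$ and $w_k=(I-P)u_k$. We have
\begin{equation}\label{eq:small}
\norm{\Psi_\xi}_s\le\theta\rho,\qquad\norm{w_k}_s\le\theta\rho,\qquad\Psi_{\xi^*}(\zeta_k,w_k)=w_{k+1}.
\end{equation}

We use the uniform Bernstein--Walsh--Siciak theorem \citep{siciak,plesniak}. It states that if $X\subset V$ is compact and polynomially convex, then every bounded holomorphic $G$ on $V$ is within $Ce^{-cD}\sup|G|$ on $X$ of a polynomial of degree at most $D$, where $C,c>0$ depend only on $X$ and $V$.

The compact real set $\mathcal B$ is polynomially convex. Hence, for some $\rho_0>0$, its complex $2\rho_0$-neighborhood lies in such an $X$. Let $\mathcal T_D$ be the orthogonal projection, in $L^2$ of this neighborhood, onto the polynomials of degree at most $D$. It is linear and fixes constants. The mean value inequality gives
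\begin{equation}\label{eq:approx}
\norm{\mathcal T_DG-G}\le Ce^{-cD}\sup_V\norm G\quad\text{within distance $\rho_0$ of $\mathcal B$}.
\end{equation}
By duality, \eqref{eq:approx} also holds for $G$ with values in a Hilbert space.

\paragraph{The filter.}
Divide the sensors into $2b$ groups, each with one sensor per cube, and divide the groups into two halves. We describe the filter for one half, with groups $i=1,\dots,b$.

Let $\Pi_iv\in E$ be the least-squares fit to the values of $v$ on group $i$. Its normal equations are Riemann sums for those of $P$. For small $h$, therefore, $\Pi_i$ is the identity on $E$ and $\norm{\Pi_i-P}_{H^s\to H^s}\le C_Kh$. Fix $h$ so that
\begin{equation}\label{eq:alias}
\norm{\Pi_i-P}_{H^s\to H^s}\le\min\{\theta,\ \rho_0/(8e\rho)\}.
\end{equation}
Fitting the noisy state readings of group $i$ and averaging its input readings yields
\[
Y_k^i=\zeta_k+\Pi_iw_k+\varepsilon_k^i,
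\]
where $E$ is identified with $E\times\{0\}$. The $\varepsilon_k^i$ are independent and centered, and $\E\norm{\varepsilon_k^i}^2\le\sigma_1^2$ for a constant $\sigma_1$. Set
\[
C_0=\max\{1,(4e\sigma_1/(3\rho_0))^2\},\qquad D=\lfloor b/(2C_0)\rfloor .
\]
Since $h$ is fixed, $b$ and $D$ are of order $J$. We take $J$ large enough that the factor $Ce^{-cD}$ in \eqref{eq:approx} is at most $\theta$.

A polynomial $Q$ of degree at most $b$ has a unique \emph{polar form} $Q^\flat(y_1,\dots,y_b)$, which is symmetric, affine in each argument, and equal to $Q$ on the diagonal. If $Q(\zeta+z)=\sum_lA_l(z,\dots,z)$ with symmetric $l$-linear maps $A_l$, then, for any center $\zeta$,
\begin{equation}\label{eq:polar}
Q^\flat(\zeta+z_1,\dots,\zeta+z_b)=\sum_l\binom bl^{-1}\sum_{i_1<\dots<i_l}A_l(z_{i_1},\dots,z_{i_l}).
\end{equation}
Snapshot $k$ turns a bounded holomorphic function $G$ on $V\times W$ into one on $W$:
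\[
(\cL_kG)(w)=\big(\mathcal T_DG(\cdot,w)\big)^\flat\big(Y_k^1-\Pi_1w,\dots,Y_k^b-\Pi_bw\big).
\]
The operator $\cL_k$ is linear and fixes constants. With $\Pi=b^{-1}\sum_i\Pi_i$, we define the forecast $F_k(\xi)$ of $\Pi u_{k+1}$ by
\begin{equation}\label{eq:filter}
g_0=\cL_k(\Pi S_\xi),\qquad g_j=\cL_{k-j}(g_{j-1}\circ\Psi_\xi)\quad(1\le j\le k),\qquad F_k(\xi)=g_k(0).
\end{equation}
The residual $R_k(\xi)$ is the $E$-component of $b^{-1}\sum_iY_{k+1}^i$ minus $F_k(\xi)$. The other half of the sensors gives an independent residual $R_k'(\xi)$. The misfit in Theorem \ref{thm:upper} is
\begin{equation}\label{eq:misfit}
\cE(\xi)=\frac1T\sum_{k<T}\int R_k(\xi)\cdot R_k'(\xi)\,dx .
\end{equation}
No complex conjugate is taken, so $\cE$ is holomorphic on $\Xi_\rho$. Since $\cC$ is lower semicontinuous, \eqref{eq:IC} has a minimizer.

Let $\bar\cL_k$ be the operator $\cL_k$ with all $\varepsilon_k^i$ set to zero.

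\begin{lemma}\label{lem:step}
Let $G$ be holomorphic on $V\times W$ with values in the unit ball of a Hilbert space. Then $(\bar\cL_kG)(w_k)=(\mathcal T_DG)(\zeta_k,w_k)$, and for every $w\in W$,
\[
\E(\cL_kG)(w)=(\bar\cL_kG)(w),\qquad\norm{(\bar\cL_kG)(w)}\le2,\qquad\E\norm{(\cL_kG-\bar\cL_kG)(w)}^2\le C/b .
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:polar} to $Q=\mathcal T_DG(\cdot,w)$ with center $\zeta_k$ and $z_i=p_i+\varepsilon_k^i$, where $p_i=\Pi_i(w_k-w)$. The $p_i$ vanish at $w=w_k$, which gives the first claim. In general $\norm{p_i}\le\rho_0/(4e)$, by \eqref{eq:alias} and $P(w_k-w)=0$.

By \eqref{eq:approx}, $\norm Q\le3/2$ on the ball of radius $\rho_0$ about $\zeta_k$. Cauchy's estimate and the polarization inequality, whose constant is $l^l/l!\le e^l$, give $\norm{A_l}\le\frac32(e/\rho_0)^l$. Hence $\norm{(\bar\cL_kG)(w)}\le\frac32\sum_l4^{-l}=2$.

Expanding in the errors, we obtain
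\[
(\cL_kG-\bar\cL_kG)(w)=\sum_{1\le|I|\le D}B_I\big((\varepsilon_k^i)_{i\in I}\big),
\]
where $I$ ranges over subsets of $\{1,\dots,b\}$ and each $B_I$ is multilinear. The terms are centered and mutually orthogonal. For $|I|=j$, the identity $\binom{b-j}{l-j}/\binom bl=\binom lj/\binom bj$ gives
\[
\norm{B_I}\le\frac32\binom bj^{-1}\Big(\frac e{\rho_0}\Big)^j\sum_{l\ge j}\binom lj4^{j-l}=2\binom bj^{-1}\Big(\frac{4e}{3\rho_0}\Big)^j .
\]
Since $\binom bj\ge(b/j)^j$ and $C_0D/b\le1/2$, the second moment is at most
\[
4\sum_{j=1}^D\binom bj^{-1}C_0^j\le4\sum_{j=1}^D\Big(\frac{C_0j}b\Big)^j\le\frac{4C_0}b\sum_{j\ge1}j2^{1-j}.\qedhere
\]
\end{proof}

The next lemma shows that errors do not accumulate along the filter, however unstable the true dynamics is.

\begin{lemma}\label{lem:filter}
The following hold for all $k<T$ and $\xi\in\Xi_\rho$, once $b$ exceeds a constant.
\begin{itemize}
\item[(i)] $F_k(\xi)=\sum_{j=0}^kF_{k,j}$, where $F_{k,j}$ depends only on snapshots $k-j,\dots,k$, and
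\[
\norm{\E F_{k,j}}_s\le C2^{-j},\qquad\big(\E\norm{F_{k,j}-\E F_{k,j}}_s^2\big)^{1/2}\le Cb^{-1/2}2^{-j}.
\]
\item[(ii)] $\norm{\E F_k(\xi)-S_\xi(u_k,q_k)}_s\le C_1\theta$, where $C_1$ depends only on $M_0$ and $\rho$.
\item[(iii)] $\norm{\E R_k(\xi^*)}_s\le C(e^{-cD}+2^{-k})$.
\end{itemize}
\end{lemma}

\begin{proof}
We regard a random function $g$ as a holomorphic function with values in the Hilbert space of square-integrable $E$-valued random variables. Write $\norm g_*$ for its supremum norm and $[g]=\norm{g-g(0)}_*$. The function $g_{j-1}$ is independent of snapshot $k-j$, so Lemma \ref{lem:step} applies in this sense. On functions independent of that snapshot, $\cL_{k-j}$ has norm at most $3$ for large $b$. The means $\bar g_j=\E g_j$ obey \eqref{eq:filter} with $\bar\cL$ in place of $\cL$.

Because constants are fixed,
\[
g_j-g_{j-1}(0)=\cL_{k-j}\big((g_{j-1}-g_{j-1}(0))\circ\Psi_\xi\big),
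\]
and likewise for the means. The Schwarz lemma and \eqref{eq:small} give $\norm{(g-g(0))\circ\Psi_\xi}_*\le\theta[g]$. Starting from $\norm{\bar g_0}_*\le4M_0$, we obtain by induction
\begin{equation}\label{eq:decay}
\norm{\bar g_j-\bar g_{j-1}(0)}_*\le4M_0(4\theta)^j,\qquad[\bar g_j]\le8M_0(4\theta)^j,
\end{equation}
with the convention $g_{-1}=0$.

(i) Take $F_{k,j}=g_j(0)-g_{j-1}(0)$. Its mean is bounded by \eqref{eq:decay}. Let $\tilde g_j=g_j-\bar g_j$ and $x_j=\norm{\tilde g_j-\tilde g_{j-1}(0)}_*$, so that $[\tilde g_j]\le2x_j$. Subtracting the two recursions and using Lemma \ref{lem:step}, we get $x_0\le Cb^{-1/2}$ and
\[
x_j\le3\theta[\tilde g_{j-1}]+Cb^{-1/2}\theta[\bar g_{j-1}]\le\tfrac14x_{j-1}+Cb^{-1/2}4^{-j}.
\]
Thus $x_j\le Cb^{-1/2}2^{-j}$.

(ii) Pass successively through
\[
\bar g_k(0),\qquad\bar g_0(0),\qquad\bar g_0(w_k),\qquad\Pi S_\xi(u_k,q_k),\qquad S_\xi(u_k,q_k).
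\]
The first difference is at most $20M_0\theta$ by \eqref{eq:decay}. The second is at most $8M_0\theta$ by the Schwarz lemma. The third is at most $2M_0\theta$ by Lemma \ref{lem:step} and \eqref{eq:approx}. The last is at most $(M_0+\rho)\theta$ by \eqref{eq:small} and \eqref{eq:alias}.

(iii) At $\xi=\xi^*$, Lemma \ref{lem:step}, \eqref{eq:small} and \eqref{eq:approx} give
\[
\norm{\bar g_0(w_k)-\Pi u_{k+1}}_s\le Ce^{-cD},\qquad\norm{\bar g_j(w_{k-j})-\bar g_{j-1}(w_{k-j+1})}_s\le Ce^{-cD}[\bar g_{j-1}].
\]
Also $\norm{\bar g_k(0)-\bar g_k(w_0)}_s\le[\bar g_k]$. Sum these bounds using \eqref{eq:decay}, and recall that $\E R_k(\xi^*)=\Pi u_{k+1}-\bar g_k(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Mean of the misfit.} For $\xi\in\Xi$, put $\delta=|\xi-\xi^*|$ and $d_k=u_{k+1}-S_\xi(u_k,q_k)$. Cauchy's estimate in $\xi$, applied to Lemma \ref{lem:flow} and Lemma \ref{lem:filter}(ii), gives
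\[
\norm{d_k}_s\le M_0\delta/\rho,\qquad\norm{\E R_k(\xi)-\E R_k(\xi^*)-d_k}_s\le C_1\theta\delta/\rho .
\]
The same holds for $R_k'$. The two residuals are independent, so the mean of \eqref{eq:misfit} is obtained by replacing each with its mean. Expanding about $\xi^*$ and using (A2) and Lemma \ref{lem:filter}(iii), we find
\[
\E\cE(\xi)-\E\cE(\xi^*)\ge(\kappa^2-C_2\theta)\delta^2-C(e^{-cD}+T^{-1})\delta .
\]
Here $C_2$ depends only on $M_0$ and $\rho$. We may thus take $\theta=\min\{1/24,\kappa^2/(2C_2)\}$ without circularity. Note that $T^{-1}\le N^{-1/2}$ because $J\le T$.

\emph{Fluctuation.} By Lemma \ref{lem:filter}(i), $R_k=\sum_{j\le k}R_{k,j}$, where $R_{k,j}$ depends on snapshots $k-j,\dots,k+1$ and obeys the bounds of that lemma. (The observation at time $k+1$ is included in $R_{k,0}$.) By independence of the halves, $\int R_{k,j}\cdot R'_{k,j'}\,dx$ has standard deviation at most $Cb^{-1/2}2^{-j-j'}$. For fixed $j,j'$, two such variables are independent when their times differ by more than $j+j'+1$. Therefore $Z=\cE-\E\cE$ satisfies
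\[
(\E|Z(\xi)|^2)^{1/2}\le\frac C{\sqrt{bT}}\sum_{j,j'\ge0}2^{-j-j'}\sqrt{2j+2j'+3}\le\frac C{\sqrt N}\qquad(\xi\in\Xi_\rho).
\]
As $Z$ is holomorphic, $\E\sup_\Xi|\nabla Z|^2\le C\int_{\Xi_\rho}\E|Z|^2\le C/N$. By Markov's inequality, with probability at least $1-\lambda^{-2}$,
\begin{equation}\label{eq:basic}
\cE(\xi)-\cE(\xi^*)\ge\tfrac12\kappa^2|\xi-\xi^*|^2-C_3\eta|\xi-\xi^*|\qquad\text{for all }\xi\in\Xi .
\end{equation}

\emph{Selection.} On the event \eqref{eq:basic}, the error $\delta=|\hat\xi-\xi^*|$ satisfies
\[
\tfrac12\kappa^2\delta^2-C_3\eta\delta\le\frac{a_N}N\big(\cC(\xi^*)-\cC(\hat\xi)\big).
\]
Take the constant in the theorem large enough that $a_N/N>C_3^2\eta^2/(2\kappa^2)$. Since $\cC$ is bounded, $\delta\le C_4\sqrt{a_N/N}$. Taking the constant also larger than $C_4$ gives $\delta<\xi^*_{\min}$, so no true term is dropped. If a spurious term were present, the right side would be at most $-a_N/N$, whereas the left side is at least $-C_3^2\eta^2/(2\kappa^2)$. Hence the supports agree. The right side is then zero, and $\delta\le2C_3\eta/\kappa^2$.

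For the last assertion, $e^{-cJ}\le N^{-1/2}$. Take $\lambda$ to be a small multiple of $\sqrt{\log N}$ for the selection probability, and an arbitrary constant for the rate.
\end{proof}

Thus every increasing complexity identifies the governing equation with the multiplier $\log N$, once the misfit is \eqref{eq:misfit}. This answers the question of \citep{source} for parabolic equations.

The order $2r$ need not be known. One may let $\Xi$ be a finite disjoint union of compact convex sets, each satisfying (A1) for a sublibrary of its own order, with a common sufficiently large $s$. Holomorphy in $\xi$ was used only to turn uniform bounds into Lipschitz bounds, and between pieces at a positive distance this is automatic.

\section{Necessity of logarithmically many sensors for identifying governing equations}

Theorem \ref{thm:upper} lets the number of sensors grow, although only a fixed number of modes is resolved. This raises the question: \emph{Could a better criterion do as well with fewer sensors?} To show that in general it cannot, we consider the forced reaction--diffusion system
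\begin{equation}\label{eq:example}
\partial_tv_i=\nabla^2v_i-q_iv_i^2\quad(1\le i\le d),\qquad\partial_tv_0=\nabla^2v_0+\xi_0q_0+\sum_{i=1}^d\xi_iq_iv_i,
\end{equation}
with $\Xi=[-1,1]^{d+1}$. Let $\cU$ consist of the spatially constant states and the inputs with $|v_0|\le1$, $\Delta|q_0|\le1$, and $\frac12\le v_i\le1$, $\Delta|q_i|\le\frac12$ for $i\ge1$. Then (A1) holds, since $1/v_i(t)=1/v_i(0)+q_it\ge\frac12$.

Let $p(\epsilon)$ be the infimum, over all selection rules, of the worst probability of selecting a wrong support on an admissible trajectory with $\xi^*_{\min}\ge\epsilon$.

\begin{theorem}\label{thm:lower}
Fix $d\ge1$ and $\Delta,\sigma>0$. There are $\kappa,C>0$ such that the following hold for \eqref{eq:example}, wherever the sensors are placed.
\begin{itemize}
\item[(a)] Let all scalar errors be independent $\mathcal N(0,\sigma^2)$, with $\sigma$ known. For every $\beta>0$ there is $c_\beta>0$ such that, if $J\le c_\beta\log N$, then $\liminf_{N\to\infty}p(N^{-\beta})\ge1/2$.
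\item[(b)] If the worst case is also taken over admissible noise, then for every $J$,
\[
\liminf_{T\to\infty}p\big(\exp(-CJ^{1+1/d}\log(2J))\big)\ge1/2 .
\]
\end{itemize}
\end{theorem}

We use priors with matching moments, following \citep{lns,cailow}. They come from an inequality for exponential polynomials, of the kind studied in \citep{coman}. Fix $0<\iota\le\min\{1/4,\sigma\}$ with $(e^\iota-1)/\Delta\le\sigma$, and let $\mu$ be the uniform law on $[0,\iota]^d$.

\begin{lemma}\label{lem:moments}
There is $C_5=C_5(d,\iota)$ with the following property. Let $B\ge2$, $m=B^d-1$ and $D\ge m$ be integers. Put $\ell(y)=\sum_{i=1}^dB^{i-1}y_i$ and $\gamma=\exp(-C_5DB\log B)$. Then there is a probability density $g$ with respect to $\mu$, with $\frac12\le g\le\frac32$, such that
\[
\int e^{a\cdot y}\ell(y)^jg(y)\,d\mu=\int e^{a\cdot y}(\ell(y)+\gamma)^j\,d\mu\qquad(a\in\mathbb Z^d,\ |a|_\infty\le D,\ 0\le j\le m).
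\]
\end{lemma}

\begin{proof}
Let $H(y)=\sum c_{a,j}e^{a\cdot y}\ell(y)^j$, summed over the stated range, and let $\norm c=\sum|c_{a,j}|$. We first show that
\begin{equation}\label{eq:coef}
\norm c\le e^{CDB\log B}\norm H_{L^1(\mu)} .
\end{equation}
Write $\norm H_{(t)}$ for the maximum of $|H|$ on the complex polydisc of radius $t$, and take $t=2\pi B$. Fix $\varphi\in[0,2\pi]^d$, and consider the points $\mathrm i(\varphi+2\pi z)$ with $z\in\{0,\dots,B-1\}^d$. Each exponential $e^{a\cdot y}$ has the same value at all of these points. In contrast, $\ell$ takes $m+1$ values there, spaced by $2\pi$ and of modulus at most $4\pi m$. Lagrange interpolation gives
\[
\Big|\sum_ac_{a,j}e^{\mathrm ia\cdot\varphi}\Big|\le(m+1)(1+4\pi m)^m\norm H_{(t)} .
\]
Taking Fourier coefficients in $\varphi$ and using $m\le D$, we obtain $\norm c\le e^{CDB}\norm H_{(t)}$.

Expansion in Legendre polynomials gives a constant $C_6=C_6(d,\iota)\ge1$ such that $\norm Q_{(t)}\le(C_6t)^l\norm Q_{L^1(\mu)}$ for every polynomial $Q$ of degree less than $l$. Let $Q$ be the Taylor polynomial of $H$ of degree $l-1$, and put $t'=eC_6t$. Directly, $\norm H_{(t')}\le e^{CDB}\norm c$. The remainder $|H-Q|$ is at most $2(t/t')^l\norm H_{(t')}$ on the polydisc of radius $t$, and at most $2(1/t')^l\norm H_{(t')}$ on $[0,\iota]^d$. Together these bounds give
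\[
\norm c\le e^{CDB}\big((C_6t)^l\norm H_{L^1(\mu)}+4e^{-l}e^{CDB}\norm c\big).
\]
Taking $l$ to be a large constant multiple of $DB$ proves \eqref{eq:coef}.

By \eqref{eq:coef}, the linear functional $\Lambda(H)=\sum c_{a,j}\int e^{a\cdot y}((\ell+\gamma)^j-\ell^j)\,d\mu$ is well defined. For large $C_5$,
\[
|\Lambda(H)|\le\gamma e^{dD}m(1+m)^m\norm c\le\tfrac12\norm H_{L^1(\mu)} .
\]
The Hahn--Banach theorem gives a real function $g_1$ with $|g_1|\le\frac12$ and $\Lambda(H)=\int Hg_1\,d\mu$. Since $\Lambda(1)=0$, the function $g=1+g_1$ is the required density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Start from $v_0=0$ and $v_1=\dots=v_d=1$. Given $y\in[0,\iota]^d$, apply the inputs $q_0=1/\Delta$ and $q_i=(e^{y_i}-1)/\Delta$ for one step. The state becomes
\[
v_i=e^{-y_i},\qquad v_0=\xi_0+\sum_{i=1}^d\xi_iy_i .
\]
The opposite inputs, applied for the next step, restore the initial state. Repeat this two-step block with independent draws of $y$. For $0<\delta\le\iota/(2m)$, compare the hypotheses
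\[
\mathrm H_0:\ \xi^*=\delta(0,1,B,\dots,B^{d-1}),\ y\sim g\mu;\qquad\mathrm H_1:\ \xi^*=\delta(\gamma,1,B,\dots,B^{d-1}),\ y\sim\mu .
\]
Their supports differ, both have $\xi^*_{\min}\ge\delta\gamma$, and the trajectories stay in $\cU$. Under either hypothesis, the second-moment matrix of $(1,y)$ is at least half of that under $\mu$. By Chebyshev's inequality, (A2) holds for a fixed $\kappa=\kappa(d,\iota)$ with probability $1-O(1/T)$. It therefore suffices to show that the $L^1$ distance between the two laws of the data tends to zero.

Within a block, the only noise-free values that depend on $y$ or on the hypothesis are
\[
X=(q_i,\,-q_i,\,e^{-y_i})_{1\le i\le d}
\]
and $v_0$, which equals $\delta\ell(y)$ under $\mathrm H_0$ and $\delta(\ell(y)+\gamma)$ under $\mathrm H_1$.

(a) Fix $B$ with $2/(m+1)<\beta/2$, and let $\delta=N^{-2/(m+1)}$. Take $D=\lceil c'\log N\rceil$, with $c'>0$ so small that $\gamma\ge N^{-\beta/2}$ for large $N$. Then $\delta\gamma\ge N^{-\beta}$.

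The averages over the sensors are sufficient. After scaling, their informative part is a standard Gaussian vector shifted by $(U,U_0)=\sqrt J(X,v_0)/\sigma$. Here $|U|^2\le CJ$ and, for large $N$, $U_0^2\le CJ\delta^2\le1$. By Lemma \ref{lem:moments}, the moments of $U^\alpha U_0^j$ agree under the two hypotheses when $|\alpha|\le D$ and $j\le m$. Expand the two densities in Hermite polynomials and apply the Cauchy--Schwarz and Jensen inequalities. The laws $\mathbb P_0,\mathbb P_1$ of one block then satisfy
\begin{align*}
\norm{\mathbb P_0-\mathbb P_1}_{L^1}^2&\le\sum_{\alpha,j}\frac{(\E_0U^\alpha U_0^j-\E_1U^\alpha U_0^j)^2}{\alpha!\,j!}\\
&\le4e\sum_{l>D}\frac{(CJ)^l}{l!}+4e^{1+CJ}(CJ\delta^2)^{m+1}.
\end{align*}
We have $(CJ)^l/l!\le(eCJ/D)^l$ for $l>D$, and $\delta^{2(m+1)}=N^{-4}$. If $J\le c_\beta\log N$ with $c_\beta$ small, the right side is at most $N^{-3}$ for large $N$. There are at most $N$ independent blocks, so the total $L^1$ distance is at most $N^{-1/2}$.

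(b) Take $B=\lceil(J+1)^{1/d}\rceil$, $D=2m$ and $\delta=\iota/(2m)$. Then $J\le m\le CJ$ and $\delta\gamma\ge\exp(-CJ^{1+1/d}\log(2J))$. Each coordinate of $(X,v_0)$ stays in a fixed interval of length at most $\sigma$. Let each reading of that coordinate be, independently, one of the two endpoints, with the probabilities that make it unbiased. Let all other readings be exact. This noise is admissible.

Given $y$, the probability of any outcome of a block is a polynomial of degree at most $J$ in each coordinate of $(X,v_0)$. It is thus a linear combination of the functions $e^{a\cdot y}v_0^j$ with $|a|_\infty\le2J\le D$ and $j\le m$. By Lemma \ref{lem:moments}, the two laws of the data are identical.
\end{proof}

Part (a) and Theorem \ref{thm:upper} place the transition at $J\asymp\log N$. Above a large multiple of $\log N$, the BIC penalty has the accuracy familiar from linear regression. With $o(\log N)$ sensors, no method reliably identifies equations whose coefficients are polynomially small.

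Both terms of the error bound $N^{-1/2}+e^{-cJ}$ are needed. Since $d$ is arbitrary, part (b) shows that $e^{-cJ}$ cannot be replaced by $e^{-cJ^{1+\epsilon}}$ for any fixed $\epsilon>0$. For the other term, the coefficients $0$ and $(t,0,\dots,0)$ in \eqref{eq:example} give Gaussian data laws with Kullback--Leibler divergence at most $Nt^2/(2\sigma^2)$.

The lower bounds use an input that is measured with error. Whether every unforced equation can be identified at the rate $N^{-1/2}$ with fewer sensors is not settled here. The upper bound relies on parabolic smoothing, so it does not cover dispersive equations such as Korteweg--de Vries. Its constants have not been optimized, and we have not tested the criterion numerically.

\end{document}
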